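# Accelerated Derivative-Free Optimization under State-Dependent Noise via Two Momentum Terms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a smooth, strongly convex expectation in $\mathbb R^d$ from stochastic function values with common random numbers. The variance of the unobserved stochastic gradient is at most $\beta_1\|\nabla F\|^2+\beta_2$. Bollapragada, Karamanli and Wild showed that $\mathcal O\big(d\kappa(\beta+\beta_2/(\mu\epsilon))\log(1/\epsilon)\big)$ evaluations suffice, where $\beta=1+\beta_1$ and $\kappa$ is the condition number. Known accelerated methods reduce the product $\beta\kappa$ to $\beta\sqrt\kappa$. When the objective and the sample functions have comparable smoothness constants, we reduce it further to $\beta^{3/4}\sqrt\kappa$, and to $\sqrt{\beta\kappa}$ if the sample functions are convex. Our method evaluates each sample twice and takes $\mathcal O(\sqrt\kappa\log(1/\epsilon))$ iterations. At confidence $1-p$, the additive noise costs $\mathcal O\big((d+\log(1/p))\beta_2/(\mu\epsilon)\big)$ evaluations, which is optimal. In sufficiently high dimension, the two new rates are optimal up to logarithmic factors, for mean-square smooth samples and for convex samples respectively.

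## 1 Introduction

We analyze the number of function evaluations needed to solve

$$\min_{x\in\mathbb R^d}F(x)=\mathbb E_\zeta[f(x,\zeta)].\tag{1.1}$$

In each oracle call, an algorithm selects finitely many points, a fresh sample $\zeta$ is drawn, and $f(\cdot,\zeta)$ is evaluated at those points. Each value counts as one evaluation. The goal is a point $x$ with $F(x)-F^*\le\epsilon$, starting from an optimality gap of at most $\Delta$.

Bollapragada, Karamanli and Wild [4] treat (1.1) for smooth samples whose gradients have variance at most $\beta_1\|\nabla F\|^2+\beta_2$. They combine gradient estimation with the norm condition [5]. For failure probability $p$ and $\kappa=L/\mu$, their main results [4, Theorems 3.8 and 3.10] give at best $\mathcal O(\kappa\log(\Delta/(\epsilon p)))$ iterations and

$$\mathcal O\left(d\,\kappa\Big(1+\beta_1+\frac{\beta_2}{\mu\epsilon}\Big)\log\frac{\Delta}{\epsilon p}\right)\tag{1.2}$$

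evaluations. Their bounds for smoothing estimators are larger by a further factor of at least $d$.

Linear dependence on $\beta_1$ looks natural, since a gradient estimate with constant relative error can require $\beta_1$ samples. We show that this reasoning is too pessimistic. Smoothness of the samples ties the noise at a point to the noise at its proximal point, where the gradient can be far smaller. A second momentum term with short memory supplies the damping needed to exploit this fact.

### 1.1 Literature Review

**Gradient Estimation Techniques.** Nesterov and Spokoiny [20] accelerated random-direction methods for exact function values. For $\beta_1=0$, Dvurechensky et al. [10] obtained $\tilde{\mathcal O}(d\sqrt\kappa+d\beta_2/(\mu\epsilon))$ evaluations for an expected error of $\epsilon$. Ye [25] proved the high-probability bound $\mathcal O(d\epsilon^{-1}\log(1/\epsilon)\log(1/(\epsilon p)))$ under bounded noise. Kornilov et al. [16] handle heavy tails by clipping gradient estimates. El Bakkali et al. [11] clip the scalar differences instead, and we adopt their device. Lower bounds are due to Duchi et al. [9] for stochastic values and to Dorn et al. [8] for exact values.

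**Growth Conditions.** The best dependence on $\beta=1+\beta_1$ that we know of comes from first-order methods. Vaswani et al. [23] obtained $\mathcal O(\beta\sqrt\kappa\log(1/\epsilon))$ stochastic gradients for $\beta_2=0$; see also [7, 12]. Bounding the variance by the optimality gap gives rates that do not benefit from a small $\beta$ [13, 24]. For least squares, Jain et al. [14] obtained the geometric mean of $\kappa$ and a statistical condition number. For sums of $n$ functions, variance reduction gives $n+\sqrt{n\kappa}$ with convex components [1] and $n+n^{3/4}\sqrt\kappa$ with nonconvex components [2]. We obtain the same exponents for general expectations, with $\beta$ in place of $n$.

**Remark 1.** A $\sqrt\beta$ dependence for stochastic Nesterov acceleration was announced by Mishkin et al. [18]. To our knowledge, a later version of that preprint reports an error in the argument. We use a different method and none of its results.

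**Multiple Momentum Terms.** Combining several momentum buffers was proposed by Lucas et al. [17] to damp oscillations, and the idea also underlies [21]. Our update belongs to this family. Our analysis uses an averaged affine minorant, as in Nesterov's estimate sequences [19].

### 1.2 Contributions

1. We show that the stochastic gradient is controlled by the decrease of one proximal step (Lemma 2.2). We then construct a potential function for a two-momentum method that dissipates this quantity (Lemma 3.1).

2. We obtain the complexities in Table 1.1, in expectation and with high probability (Theorem 3.4). For convex samples with $\beta=\sqrt\kappa$, the best earlier entry is $\kappa$ and ours is $\kappa^{3/4}$. For general samples with $\beta=\kappa$, the entries are $\kappa^{3/2}$ and $\kappa^{5/4}$. In the $\beta_2$ term of (1.2), we replace $d\kappa\log(\Delta/(\epsilon p))$ by $d+\log(1/p)$.

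3. We prove lower bounds that match the $\beta_2$ term up to a constant and, in sufficiently high dimension, the other term up to logarithmic factors (Theorem 3.5).

**Table 1.1.** Order of the coefficient of $d\log(1/\epsilon)$ in the number of evaluations for expected error $\epsilon$. Here $\beta_2=0$ and all smoothness constants are equal. First-order results are converted at a price of $d$ evaluations per stochastic gradient.

| Method | General samples, $\beta\le\kappa^2$ | Convex samples, $\beta\le\kappa$ |
|---|---|---|
| Adaptive sampling [4] | $\beta\kappa$ | $\beta\kappa$ |
| Acceleration under strong growth [12, 23] | $\beta\sqrt\kappa$ | $\beta\sqrt\kappa$ |
| Acceleration under gap-dependent noise [13, 24] | $\min\{\beta,\kappa\}\kappa$ | $\kappa$ |
| This paper | $\beta^{3/4}\sqrt\kappa$ | $\sqrt{\beta\kappa}$ |

### 1.3 Notation

Norms are Euclidean. The set of minimizers is $X^*$, and $\kappa=L/\mu$. We write

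$$\Sigma(x)=\mathbb E\|\nabla f(x,\zeta)\|^2,\qquad B(x,w)=F(x)-F(w)-\langle\nabla F(w),x-w\rangle,$$

and $\operatorname{clip}_\tau(t)=\max\{-\tau,\min\{t,\tau\}\}$. In our results, $\mathcal O(\cdot)$ and $\Omega(\cdot)$ hide absolute constants only.

### 1.4 Organization of the Paper

Section 2 states the assumptions and develops the algorithm. Section 3 proves the upper and lower bounds, and Section 4 discusses their limitations. Two supporting proofs are in Appendix A.

## 2 Algorithmic Framework

The first three assumptions hold throughout.

**Assumption 1.** The function $F$ is convex with $L$-Lipschitz gradient, $X^*\neq\emptyset$, and $F(x)-F^*\ge\frac\mu2\operatorname{dist}(x,X^*)^2$ for all $x$, where $\mu>0$.

**Assumption 2.** Each $f(\cdot,\zeta)$ is continuously differentiable, $\mathbb E\nabla f(x,\zeta)=\nabla F(x)$, and $\mathbb E\|\nabla f(x,\zeta)-\nabla f(w,\zeta)\|^2\le\bar L^2\|x-w\|^2$ for all $x,w$.

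**Assumption 3.** For all $x$, $\ \mathbb E\|\nabla f(x,\zeta)-\nabla F(x)\|^2\le\beta_1\|\nabla F(x)\|^2+\beta_2$.

The next assumption is optional. When it is not imposed, we set $L_c=\infty$.

**Assumption 4.** Each $f(\cdot,\zeta)$ is convex with $L_c$-Lipschitz gradient.

**Remark 2.** Assumption 3 is the variance assumption of [4], and Assumption 2 is weaker than the sample-wise smoothness required there. Assumption 1 holds for every smooth $\mu$-strongly convex function. The analysis in [4] uses strong convexity only through $\|\nabla F\|^2\ge2\mu(F-F^*)$, which implies the growth inequality in Assumption 1 [15]. We also use convexity of $F$. Without it, a $\sqrt\kappa$ rate is impossible in high dimension even with exact gradients [26].

Without loss of generality, $\mu\le L\le\bar L\le L_c$. From now on, let

$$\beta=\min\Big\{1+\beta_1,\ \frac{\bar L^2}{\mu^2},\ \frac{L_c}{\mu}\Big\},\qquad \lambda=\min\Big\{L,\ \frac{\bar L}{\sqrt\beta},\ \frac{L_c}{\beta}\Big\}.\tag{2.1}$$

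Then $\beta\ge1$ and $\max\{\mu,L/\beta\}\le\lambda\le L$. Our bounds are governed by

$$\mathcal C=\beta\sqrt{\frac\lambda\mu}=\min\left\{\beta\sqrt{\frac L\mu},\ \ \beta^{3/4}\sqrt{\frac{\bar L}\mu},\ \ \sqrt{\frac{\beta L_c}\mu}\right\}.\tag{2.2}$$

### 2.1 Gradient Estimation Method

We use sphere smoothing with one direction per sample. Draw independent samples $\zeta_1,\dots,\zeta_n$. Independently, draw directions $u_1,\dots,u_n$ uniformly from the sphere of radius $\sqrt d$. For a sampling radius $\nu>0$ and a threshold $\tau\in(0,\infty]$, the estimator at $y$ is

$$g=\frac1n\sum_{i=1}^n\operatorname{clip}_\tau\!\left(\frac{f(y+\nu u_i,\zeta_i)-f(y,\zeta_i)}{\nu}\right)u_i.\tag{2.3}$$

It costs $2n$ evaluations.

**Lemma 2.1.** *Let $h=\nabla F(y)$ and $\delta=\bar L\nu d/2$.*

*(a) If $\tau=\infty$ and $n\ge2d$, then $\|\mathbb Eg-h\|\le\delta$ and $\mathbb E\|g-h\|^2\le\frac{2d}n\Sigma(y)+2\delta^2$.*

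*(b) Let $\tau<\infty$. Suppose that $\phi:\mathbb R^d\to\mathbb R$ is differentiable and that, for all $q,q'$,*

$$\|\nabla\phi(q)\|\le\frac n\tau,\qquad \phi(q')\le\phi(q)+\langle\nabla\phi(q),q'-q\rangle+\frac{n^2}{2d\tau^2}\|q'-q\|^2.$$

*Then*

$$\log\mathbb E\,e^{\phi(g)}\le\phi(h)+22n\Big(\frac{\Sigma(y)}{\tau^2}+\frac\delta\tau\Big).$$

*Proof.* See Appendix A.1. ∎

### 2.2 Controlling the Variance

The norm condition compares the sampling error with $\|\nabla F(x)\|^2$. We compare it with the decrease achieved by a proximal step,

$$G(x)=\max_w\Big\{F(x)-F(w)-\frac\lambda2\|x-w\|^2\Big\}\ \ge0.\tag{2.4}$$

The algorithm never computes this quantity.

**Lemma 2.2.** *For all $x$, $\ \Sigma(x)\le16\beta\lambda\,G(x)+2\beta_2$.*

*Proof.* Let $\Theta(x,w)=\mathbb E\|\nabla f(x,\zeta)-\nabla f(w,\zeta)\|^2$. Assumption 3 gives $\Sigma(w)\le(1+\beta_1)\|\nabla F(w)\|^2+\beta_2$. Hence, for every $w$,

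$$\Sigma(x)\le2(1+\beta_1)\|\nabla F(w)\|^2+2\Theta(x,w)+2\beta_2.\tag{2.5}$$

We always have $\Theta(x,w)\le\bar L^2\|x-w\|^2$. Under Assumption 4 we also have $\Theta(x,w)\le2L_cB(x,w)$, by averaging the standard inequality for smooth convex functions [19, Theorem 2.1.5].

*Case 1: $\beta=1+\beta_1$ and $\lambda=L$.* Taking $w=x-\nabla F(x)/(2L)$ in (2.4) gives $G(x)\ge\|\nabla F(x)\|^2/(4L)$. Therefore $\Sigma(x)\le4\beta\lambda G(x)+\beta_2$.

*Case 2: $\beta=1+\beta_1$ and $\lambda<L$.* Let $w$ attain the maximum in (2.4). Then

$$\nabla F(w)=\lambda(x-w),\qquad G(x)=B(x,w)+\frac\lambda2\|x-w\|^2.$$

In particular, $\|\nabla F(w)\|^2\le2\lambda G(x)$. By (2.1), either $\bar L^2=\beta\lambda^2$ or $L_c=\beta\lambda$. In both cases $\Theta(x,w)\le2\beta\lambda G(x)$. Now (2.5) gives $\Sigma(x)\le8\beta\lambda G(x)+2\beta_2$.

*Case 3: $\beta<1+\beta_1$.* Here $\bar L^2=\beta\mu^2$ or $L_c=\beta\mu$, so $\lambda=\mu$. Let $w$ be the minimizer nearest to $x$. Then $\nabla F(w)=0$, and in both cases $\Theta(x,w)\le2\beta\mu(F(x)-F^*)$. Testing (2.4) at $(x+w)/2$ gives

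$$G(x)\ge\tfrac12(F(x)-F^*)-\tfrac\mu8\|x-w\|^2\ge\tfrac14(F(x)-F^*).$$

Substituting these bounds into (2.5) proves the claim. ∎

### 2.3 The Complete Algorithm

The step sizes, damping factors and epoch length are

$$\alpha=\frac1L,\qquad\eta=\frac1{8L},\qquad\rho=\frac18\sqrt{\frac\mu L},\qquad s=\frac18\sqrt{\frac\lambda L},\qquad K=\lceil384\sqrt\kappa\,\rceil.\tag{2.6}$$

Thus $\rho\le s\le1/8$ and $\rho K\ge48$. Let $0<\epsilon<\Delta$, $T=\lceil\log_2(\Delta/\epsilon)\rceil$ and $\Delta_j=2^{-j}\Delta$. Epoch $j$ uses

$$n_j=\left\lceil10^6M_j\Big(\beta\sqrt{\frac\lambda L}+\frac{\beta_2}{\sqrt{L\mu}\,\Delta_j}\Big)\right\rceil,\qquad\nu_j=\frac{\sqrt{L\Delta_j}}{32Kd\bar L}.\tag{2.7}$$

There are two variants.

- The *plain* variant uses $M_j=d$ and $\tau_j=\infty$.
- The *clipped* variant, for a given $p\in(0,1)$, uses $M_j=d+\log\big(2(T-j)^2/p\big)$ and $\tau_j=\frac{n_j}{M_j}\sqrt{L\Delta_j/2}$.

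**Algorithm 1 (Two-momentum derivative-free method).**

**Input:** a point $x^{(0)}$ with $F(x^{(0)})-F^*\le\Delta$.

**For** $j=0,\dots,T-1$:

1. Set $x_0=x^{(j)}$ and $a_0=b_0=0$.
2. For $k=0,\dots,K-1$, set $y_k=x_k-\eta(a_k+b_k)$. Compute $g_k$ at $y_k$ from (2.3), with fresh samples and parameters $n_j,\nu_j,\tau_j$. Then update
$$x_{k+1}=y_k-\alpha g_k,\qquad a_{k+1}=(1-\rho)a_k+g_k,\qquad b_{k+1}=(1-s)b_k+g_k.$$
3. Set $x^{(j+1)}=\frac1K\sum_{k=0}^{K-1}y_k$.

**Output:** $x^{(T)}$.

Since $\beta\sqrt{\lambda/L}\ge1$, we have $n_j\ge2d$. Lemma 2.2, (2.7) and $K\le385\sqrt\kappa$ give, for all $y$,

$$\frac{44M_j\Sigma(y)}{n_jL}\le\frac s{176}G(y)+\frac{\Delta_j}{2K},\qquad\delta_j:=\frac{\bar L\nu_jd}2=\frac{\sqrt{L\Delta_j}}{64K}.\tag{2.8}$$

The numerical facts used here are $704\cdot8\cdot176<10^6$ and $88\cdot770<10^6$. The first inequality in (2.8) takes the place of the norm condition.

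## 3 Theoretical Results

We first analyze one step taken with the exact gradient from an arbitrary state. We then add the sampling error and count evaluations.

### 3.1 Convergence Analysis

Fix an epoch, and let $x^*$ be the minimizer nearest to its starting point $x_0$. Write $h_k=\nabla F(y_k)$. For the analysis only, set $\ell_0\equiv F^*$ and $v_0=0$, and define

$$\ell_{k+1}(\cdot)=(1-s)\ell_k(\cdot)+s\big[F(y_k)+\langle h_k,\cdot-y_k\rangle\big],\qquad v_{k+1}=(1-s)v_k+h_k.$$

By convexity and induction, $\ell_k$ is an affine function with $\ell_k\le F$ and gradient $sv_k$. Neither $\ell_{k+1}$ nor $v_{k+1}$ depends on $g_k$.

Next, define

$$z_k=x_k-\frac\eta\rho a_k-\frac\eta sb_k,\qquad\gamma=\alpha+\frac\eta\rho+\frac\eta s,\qquad c_a=1+\rho,\qquad c_b=2-\frac{\rho(1-s)}s.$$

Direct substitution gives $z_{k+1}=z_k-\gamma g_k$. Moreover, $\eta\le\rho\gamma\le3\eta$ and $c_a,c_b\in[1,2]$. The potential function is $\Phi_k=V_k+H_k/22$, where

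$$\begin{aligned}
V_k&=2(F(x_k)-F^*)+\frac\rho{2\gamma}\|z_k-x^*\|^2+\frac\eta2\big(c_a\|a_k\|^2+c_b\|b_k\|^2+\|b_k-v_k\|^2\big),\\
H_k&=F(x_k)-\ell_k(x_k)+\eta\langle v_k,\,a_k+b_k-v_k\rangle.
\end{aligned}$$

Let $\mathbb E_k$ denote expectation conditional on the history before $g_k$ is drawn. Given this history, let $P_k(g)$ be the value that $\Phi_{k+1}$ takes when $g_k=g$.

**Lemma 3.1.** *The following statements hold.*

*(a) $\Phi_0\le3(F(x_0)-F^*)$.*

*(b) The function $P_k$ is nonnegative and has a $(4/L)$-Lipschitz gradient. In particular, $\|\nabla P_k\|^2\le8P_k/L$.*

*(c) $P_k(h_k)\le\Phi_k-\rho\,(F(y_k)-F^*)-\dfrac s{22}G(y_k)$.*

*Proof.* (a) We have $\rho/(2\gamma)\le\rho^2/(2\eta)=\mu/16$. By Assumption 1, $\Phi_0\le(2+\frac1{22}+\frac18)(F(x_0)-F^*)$.

(b) Consider any state with $\ell\le F$, and put $e=b-v$. Then

$$H\ge\eta\langle b-e,a+e\rangle\ge-\eta\big(\|a\|^2+\|b\|^2+2\|e\|^2\big)\ge-4V.$$

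Hence $\Phi\ge0$, and so $P_k\ge0$. The function $P_k(g)$ is the sum of $(2+\frac1{22})F(y_k-\alpha g)$ and a quadratic with Hessian $(\rho\gamma+\eta(c_a+c_b+1))I\preceq I/L$. Its gradient is therefore $(4/L)$-Lipschitz. The last claim follows by taking a gradient step on $P_k$ and using $P_k\ge0$.

(c) We drop the index $k$ and mark with $+$ the quantities obtained with $g_k=h$. Smoothness and convexity give

$$F(x^+)\le F(y)-\frac\alpha2\|h\|^2,\qquad F(y)\le F(x)-\eta\langle h,a+b\rangle.\tag{3.1}$$

*Step 1: the change in $V$.* We have $z=y-\eta\frac{1-\rho}\rho a-\eta\frac{1-s}sb$ and $\langle h,y-x^*\rangle\ge F(y)-F^*$. Therefore

$$\frac\rho{2\gamma}\big(\|z^+-x^*\|^2-\|z-x^*\|^2\big)\le-\rho(F(y)-F^*)+\eta(2-c_a)\langle h,a\rangle+\eta(2-c_b)\langle h,b\rangle+\frac{3\eta}2\|h\|^2.$$

Since $\rho\le1/2$,

$$\tfrac12\|a^+\|^2-\tfrac12\|a\|^2=\langle a,h-\rho a\rangle+\tfrac12\|h-\rho a\|^2\le\langle h,a\rangle-\tfrac\rho2\|a\|^2+\|h\|^2.$$

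The same bound holds for $b$, with $s$ in place of $\rho$. Also, $b^+-v^+=(1-s)(b-v)$.

We add these bounds, with their weights in $V$, to twice the inequalities (3.1). The terms in $\langle h,a\rangle$ and $\langle h,b\rangle$ cancel. The coefficient of $\|h\|^2$ is at most $-8\eta+\frac32\eta+4\eta\le-2\eta$. Thus

$$V^+-V\le-\rho(F(y)-F^*)-\Xi,\tag{3.2}$$

where

$$\Xi=\frac{\eta\rho}2\|a\|^2+\frac{\eta s}2\big(\|b\|^2+\|b-v\|^2\big)+2\eta\|h\|^2.$$

Note that $\eta s\|v\|^2\le4\Xi$.

*Step 2: the change in $H$.* Let $\Gamma=F(y)-\ell(y)$, so that $F(y)-\ell^+(y)=(1-s)\Gamma$. The first inequality in (3.1) and $\alpha s\le\eta$ give

$$F(x^+)-\ell^+(x^+)\le(1-s)\Gamma-\frac\alpha2\|h\|^2+\alpha s\langle v^+,h\rangle\le(1-s)\Gamma+\frac{\eta s}2\|v^+\|^2.$$

The second inequality in (3.1) and $h-sv=v^+-v$ give

$$\Gamma\le F(x)-\ell(x)-\eta\langle v^+-v,\,a+b\rangle.$$

We also have the identity

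$$\langle v^+,a^++b^+\rangle-\langle v,a+b\rangle=\langle v^+-v,\,a+b\rangle+\langle v^+,\,2h-\rho a-sb\rangle.$$

When these three relations are combined, the terms $\langle v^+-v,a+b\rangle$ cancel:

$$H^+-H\le-s\Gamma+\eta\big(2\langle v^+,h\rangle-\|v^+\|^2+\|v\|^2\big)-\eta\langle v^+,\rho a+sb\rangle+\frac{\eta s}2\|v^+\|^2.$$

We bound the remaining terms using $\rho\le s\le1/8$:

$$\begin{aligned}
2\langle v^+,h\rangle-\|v^+\|^2+\|v\|^2&=\|h\|^2+\big(1-(1-s)^2\big)\|v\|^2\le\|h\|^2+2s\|v\|^2,\\
-\langle v^+,\rho a+sb\rangle&\le\tfrac\rho2\|a\|^2+\tfrac s2\|b\|^2+s\|v^+\|^2,\\
\tfrac32s\|v^+\|^2&\le3s\|v\|^2+\|h\|^2.
\end{aligned}$$

It follows that

$$H^+-H\le-s\Gamma+5\eta s\|v\|^2+\Xi\le-s\Gamma+21\,\Xi.\tag{3.3}$$

*Step 3: from $\Gamma$ to $G$.* Since $\ell\le F$, replacing $F(w)$ by $\ell(w)$ in (2.4) gives

$$G(y)\le\Gamma+\frac{s^2\|v\|^2}{2\lambda}=\Gamma+\frac\eta{16}\|v\|^2.$$

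Hence $-s\Gamma\le-sG(y)+\Xi$, and (3.3) yields $H^+-H\le-sG(y)+22\,\Xi$. Dividing by 22 and adding (3.2) proves (c). ∎

**Remark 3.** The usual analysis of Nesterov's method dissipates a multiple of $\|\nabla F(y_k)\|^2/L$ per step. Absorbing the noise with this term requires a sample size of order $d\beta$. Lemma 3.1 dissipates a multiple of $\sqrt{\lambda/L}\,G(y_k)$. By Lemma 2.2, a sample size of order $d\beta\sqrt{\lambda/L}$ is then enough.

**Theorem 3.2 (Linear convergence in expectation).** *The plain variant satisfies $\mathbb E[F(x^{(j)})-F^*]\le\Delta_j$ for $j=0,\dots,T$.*

*Proof.* Assume the claim for some $j<T$ and consider epoch $j$. Lemmas 2.1(a) and 3.1(b), followed by Young's inequality, give

$$\begin{aligned}
\mathbb E_k\Phi_{k+1}&\le P_k(h_k)+\delta_j\sqrt{8P_k(h_k)/L}+\frac2L\Big(\frac{2d}{n_j}\Sigma(y_k)+2\delta_j^2\Big)\\
&\le\Big(1+\frac1K\Big)P_k(h_k)+\frac{4d\,\Sigma(y_k)}{n_jL}+\frac{(2K+4)\delta_j^2}L.
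\end{aligned}$$

By (2.8), the last two terms sum to at most $\frac s{176}G(y_k)+\Delta_j/K$. Lemma 3.1(c) now gives

$$\mathbb E_k\Phi_{k+1}\le\Big(1+\frac1K\Big)\Phi_k-\rho(F(y_k)-F^*)+\frac{\Delta_j}K.$$

Multiply by $(1+1/K)^{-k-1}\in[\frac13,1]$, take expectations, and sum over $k<K$. Since $\Phi_K\ge0$ and $\mathbb E\Phi_0\le3\Delta_j$, we get

$$\frac\rho3\sum_{k<K}\mathbb E[F(y_k)-F^*]\le4\Delta_j.$$

By convexity, $\mathbb E[F(x^{(j+1)})-F^*]\le12\Delta_j/(\rho K)\le\Delta_{j+1}$. ∎

**Theorem 3.3 (Linear convergence with high probability).** *With probability at least $1-p$, the clipped variant satisfies $F(x^{(j)})-F^*\le\Delta_j$ for all $j=0,\dots,T$.*

*Proof.* Condition on a history up to epoch $j$ for which $F(x^{(j)})-F^*\le\Delta_j$. Write $M,n,\tau$ for $M_j,n_j,\tau_j$, and define

$$\chi_k=\sqrt{1+\Phi_k/\Delta_j},\qquad\phi(g)=M\sqrt{1+P_k(g)/\Delta_j}.$$

Then $\chi_0\le2$ and $\phi(g_k)=M\chi_{k+1}$.

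By Lemma 3.1(b), $\|\nabla\phi\|\le M\sqrt{2/(L\Delta_j)}=n/\tau$. The same lemma and concavity of the square root give

$$\phi(q')\le\phi(q)+\langle\nabla\phi(q),q'-q\rangle+\frac M{L\Delta_j}\|q'-q\|^2.$$

Because $M\ge d$, we have $M/(L\Delta_j)\le n^2/(2d\tau^2)$. Lemma 2.1(b) therefore applies. Together with (2.8), it yields

$$\frac1M\log\mathbb E_ke^{M\chi_{k+1}}\le\sqrt{1+\frac{P_k(h_k)}{\Delta_j}}+\frac{sG(y_k)}{176\Delta_j}+\frac1K.$$

Suppose that $\chi_k\le4$. By Lemma 3.1(c) and concavity, the square root is at most

$$\chi_k-\frac1{8\Delta_j}\Big(\rho(F(y_k)-F^*)+\frac s{22}G(y_k)\Big),$$

so the terms in $G(y_k)$ cancel. Define

$$Y_k=\chi_k+\frac\rho{8\Delta_j}\sum_{i<k}(F(y_i)-F^*)-\frac kK,\qquad\sigma=\min\big\{K,\ \inf\{k:\chi_k>4\}\big\}.$$

We have shown that $\exp(MY_{\min\{k,\sigma\}})$ is a supermartingale with initial value at most $e^{2M}$. By Markov's inequality, $Y_\sigma\le3$ with probability at least $1-e^{-M}$.

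On this event $\chi_\sigma\le4$, which forces $\sigma=K$. Since $\chi_K\ge1$, convexity then gives

$$F(x^{(j+1)})-F^*\le\frac{24\Delta_j}{\rho K}\le\Delta_{j+1}.$$

Finally, the failure probabilities sum to $\sum_je^{-M_j}\le p\sum_{i\ge1}1/(2i^2)<p$. ∎

### 3.2 Complexity Analysis

#### 3.2.1 Iteration and Sample Complexity

Let $\mathcal W$ be the total number of function evaluations. Our main result is the following.

**Theorem 3.4 (Iteration and sample complexity).** *Suppose that Assumptions 1–3 hold, and that Assumption 4 holds if $L_c<\infty$. Let $\mathcal C$ be given by (2.2), and let $T=\lceil\log_2(\Delta/\epsilon)\rceil$. Both variants of Algorithm 1 take $\mathcal O(\sqrt\kappa\,T)$ iterations.*

*(a) The plain variant satisfies $\mathbb E[F(x^{(T)})-F^*]\le\epsilon$, and*

$$\mathcal W=\mathcal O\Big(d\,\mathcal C\,T+\frac{d\,\beta_2}{\mu\epsilon}\Big).$$

*(b) The clipped variant satisfies $F(x^{(T)})-F^*\le\epsilon$ with probability at least $1-p$, and*

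$$\mathcal W=\mathcal O\Big(\big(d+\log\tfrac Tp\big)\,\mathcal C\,T+\big(d+\log\tfrac1p\big)\frac{\beta_2}{\mu\epsilon}\Big).$$

*Proof.* Since $\Delta_T\le\epsilon$, the accuracy claims follow from Theorems 3.2 and 3.3. There are $KT$ iterations. The expression rounded up in (2.7) is at least one, so

$$\mathcal W=2K\sum_{j<T}n_j=\mathcal O\Big(\sum_{j<T}M_j\Big(\mathcal C+\frac{\beta_2}{\mu\Delta_j}\Big)\Big).$$

With $i=T-j$, we have $\Delta_j\ge2^{i-1}\epsilon$. The series $\sum_i2^{-i}$ and $\sum_i2^{-i}\log(2i^2)$ converge. Substituting the two choices of $M_j$ gives (a) and (b). ∎

**Remark 4.** For all parameter values, $\mathcal C\le(1+\beta_1)\sqrt\kappa$. When $\log(T/p)\le d$, the bound in (b) has the same order as the bound in (a). Its first term can exceed the order of the corresponding term of (1.2) only when $\log(T/p)>d\sqrt\kappa$. If $\beta_2=0$, part (a) with accuracy $\epsilon p$ and Markov's inequality also give $\mathcal O(d\,\mathcal C\lceil\log_2(\Delta/(\epsilon p))\rceil)$ evaluations for every $p$.

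**Remark 5.** Theorem 3.2 uses the estimator only through Lemma 2.1(a). An average of $n$ stochastic gradients satisfies those bounds with $d$ replaced by $1$ and $\delta=0$. With $M_j=1$, the same method therefore reaches expected error $\epsilon$ from $\mathcal O(\mathcal CT+\beta_2/(\mu\epsilon))$ stochastic gradients, one per sample. The improvements in Table 1.1 thus hold for first-order oracles as well.

#### 3.2.2 Lower Bounds

We use the following result on exact function values.

**Fact** (Dorn et al. [8, Corollary 2.4]). *Let $0<\mu\le\Lambda$ and $0<\epsilon\le\Lambda R^2/32$. Consider the $\mu$-strongly convex functions on $\mathbb R^d$ with $\Lambda$-Lipschitz gradient and a minimizer of norm at most $R$. Suppose that a randomized algorithm uses at most $Q$ exact values and finds an $\epsilon$-optimal point of each such function with probability at least $2/3$. Then*

$$Q\ge\frac d{4096}\min\Big\{d,\ \sqrt{\Lambda/\mu},\ \sqrt{\Lambda R^2/\epsilon}\Big\}.$$

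**Theorem 3.5 (Lower bounds).** *Fix $0<\mu\le L\le\bar L\le L_c\le\infty$, $\ \beta_1,\beta_2\ge0$, $\ 0<\epsilon\le\Delta/16$ and $0<p\le1/4$. Consider a randomized algorithm in the oracle model of Section 1 that uses at most $\mathcal W$ evaluations. Suppose that it finds an $\epsilon$-optimal point with probability at least $1-p$ on every problem that satisfies the assumptions of Theorem 3.4 and $F(0)-F^*\le\Delta$. Then*

$$\mathcal W\ge\frac{d\,\beta}{49152}\min\Big\{d,\ \sqrt{\lambda/\mu},\ \sqrt{\Delta/\epsilon}\Big\}\tag{3.4}$$

*and*

$$\mathcal W\ge\max\Big\{\frac d{512},\ \frac18\log\frac1{4p}\Big\}\frac{\beta_2}{\mu\epsilon}.\tag{3.5}$$

*Proof.* For (3.4) we use Bernoulli thinning, a standard device in stochastic lower bounds (see, e.g., [3]). Take any $F$ from the class in the Fact, with $\Lambda=\lambda$ and $R^2=2\Delta/\lambda$. Then Assumption 1 holds and $F(0)-F^*\le\Delta$. Define

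$$f(x,\zeta)=\beta\,\zeta\,F(x),\qquad\zeta\sim\operatorname{Bernoulli}(1/\beta).$$

By (2.1), this problem satisfies the remaining assumptions:

- Its mean-square smoothness constant is at most $\sqrt\beta\,\lambda\le\bar L$.
- Its gradient variance is $(\beta-1)\|\nabla F\|^2\le\beta_1\|\nabla F\|^2$.
- Its samples are convex, with smoothness constant at most $\beta\lambda\le L_c$.

We simulate the algorithm from exact values of $F$. Only calls with $\zeta=1$ require any values. The points of each call are selected before $\zeta$ is drawn, so the expected number of exact values is at most $\mathcal W/\beta$.

Abort the simulation if it would need more than $12\mathcal W/\beta$ values. This has probability at most $1/12$, so the simulation succeeds with probability at least $3/4-1/12=2/3$. The Fact now gives (3.4). The proof of (3.5) is in Appendix A.2. ∎

**Remark 6.** If $\lambda/\mu\le\min\{d^2,\Delta/\epsilon\}$, Theorem 3.5 gives

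$$\mathcal W=\Omega\Big(d\,\mathcal C+\big(d+\log\tfrac1p\big)\frac{\beta_2}{\mu\epsilon}\Big).$$

The second term matches Theorem 3.4(b) up to a constant. For $p=1/4$, Theorem 3.4(a) and Markov's inequality match the first term up to the factor $T$. Each of the three expressions in (2.2) is therefore sharp, up to this factor, when it attains the minimum.

## 4 Final Remarks

We have shown that, for smooth samples, the accelerated complexity of (1.1) grows sublinearly in the multiplicative noise constant $\beta_1$. A single two-point method attains this dependence, together with the optimal additive-noise term and the iteration count of Nesterov's method.

Three gaps remain in the lower bounds. First, they omit the factor $\log(\Delta/\epsilon)$ in the first term, and they do not determine how that term depends on $p$. Second, the exponent $3/4$ is shown to be sharp under mean-square smoothness. If every sample has a uniformly Lipschitz gradient but may be nonconvex, our results only place the optimal exponent between $1/2$ and $3/4$. Third, (3.4) does not cover oracles that allow a sample to be revisited after its values have been seen.

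Unlike the practical test in [4], Algorithm 1 requires bounds on the problem constants. Its numerical constants have not been optimized, and we report no experiments. A computable test that enforces (2.8) without these bounds is a natural next step.

## Appendix A. Supplementary Proofs

### A.1 Proof of Lemma 2.1

Write one difference quotient as $D=\langle\nabla f(y,\zeta),u\rangle+\mathcal R$, where

$$\mathcal R=\int_0^1\langle\nabla f(y+t\nu u,\zeta)-\nabla f(y,\zeta),\,u\rangle\,dt.$$

Assumption 2 and Minkowski's inequality give $\mathbb E[\mathcal R^2\mid u]\le\delta^2$. We also have $\mathbb E[uu^\top]=I$ and $\|u\|^2=d$.

(a) The bias equals $\mathbb E[\mathcal Ru]$. By the Cauchy–Schwarz inequality, its inner product with any unit vector is at most $\delta$. The variance of $g$ is at most $\frac dn\mathbb ED^2\le\frac{2d}n(\Sigma(y)+\delta^2)$. Adding the squared bias and using $n\ge2d$ proves (a).

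(b) The argument combines a truncated-mean estimate in the spirit of [6] with the smooth-function martingale method of [22].

The function $\tilde\phi(S)=\phi(h+\tau S/n)$ satisfies $\|\nabla\tilde\phi\|\le1$ and

$$\tilde\phi(S+X)\le\tilde\phi(S)+\langle\nabla\tilde\phi(S),X\rangle+\frac{\|X\|^2}{2d}.$$

Let $\psi_i=\operatorname{clip}_1(D_i/\tau)$ and $X_i=\psi_iu_i-h/\tau$. The $X_i$ are independent and $\phi(g)=\tilde\phi(\sum_iX_i)$. By successive conditioning, it suffices to prove, for fixed $S$ and one summand $X$, that

$$\log\mathbb E\,e^{\tilde\phi(S+X)-\tilde\phi(S)}\le22\Big(\frac{\Sigma(y)}{\tau^2}+\frac\delta\tau\Big).\tag{A.1}$$

Put $q=\nabla\tilde\phi(S)$ and $\omega=\langle q,u\rangle$. Since $\|h\|^2\le\Sigma(y)$,

$$\tilde\phi(S+X)-\tilde\phi(S)\le\psi\omega+\psi^2-\frac{\langle q,h\rangle}\tau+\frac{\Sigma(y)}{\tau^2}.\tag{A.2}$$

Expand $e^{\psi\omega+\psi^2}$ in powers of $\psi\in[-1,1]$. The absolute values of the coefficients sum to at most $e^{|\omega|+1}$. Hence

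$$e^{\psi\omega+\psi^2}\le1+\psi\omega+\psi^2e^{1+|\omega|}.$$

Let $t=\langle\nabla f(y,\zeta),u\rangle/\tau$ and $r=|\mathcal R|/\tau$. Clipping is 1-Lipschitz, so $|\psi-\operatorname{clip}_1(t)|\le r$. This implies $|\psi-t|\le t^2+r$ and $\psi^2\le t^2+2r$. Using $|\omega|+e^{1+|\omega|}\le3.1\,e^{|\omega|}$, we obtain

$$e^{\psi\omega+\psi^2}\le1+t\omega+3.1\,(t^2+2r)\,e^{|\omega|}.\tag{A.3}$$

A standard Gaussian vector is distributed as $\varrho u$, where $\varrho$ is independent of $u$ and $\mathbb E\varrho^2=1$. By Jensen's inequality, the even moments of linear forms in $u$ are at most the Gaussian ones. The odd moments vanish. Consequently,

$$\mathbb E[t^4\mid\zeta]\le\frac{3\|\nabla f(y,\zeta)\|^4}{\tau^4},\qquad\mathbb Ee^{|\omega|}\le2e^{1/2},\qquad\mathbb Ee^{2|\omega|}\le2e^2.$$

The Cauchy–Schwarz inequality gives $\mathbb E[t^2e^{|\omega|}]\le\sqrt6\,e\,\Sigma(y)/\tau^2$. Conditioning on $u$ gives $\mathbb E[re^{|\omega|}]\le2e^{1/2}\delta/\tau$. Also, $\mathbb E[t\omega]=\langle q,h\rangle/\tau$. Taking expectations in (A.3) yields

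$$\log\mathbb E\,e^{\psi\omega+\psi^2}\le\frac{\langle q,h\rangle}\tau+21\Big(\frac{\Sigma(y)}{\tau^2}+\frac\delta\tau\Big).$$

Together with (A.2), this proves (A.1). ∎

### A.2 Proof of (3.5)

We use standard testing arguments; the dimension term follows the approach of [9]. Assume $\beta_2>0$, and let

$$f(x,\zeta)=\frac\mu2\|x\|^2-\langle\zeta,x\rangle,\qquad\mathbb E\zeta=\vartheta,\qquad\mathbb E\|\zeta-\vartheta\|^2=\beta_2.$$

Assumptions 1–4 hold, and $F(x)-F^*=\|\mu x-\vartheta\|^2/(2\mu)$.

**The confidence term.** Let the first coordinate of $\zeta$ have law $\mathcal N(\pm2\sqrt{\mu\epsilon},\beta_2)$, and let the other coordinates be zero. Both problems have initial gap $2\epsilon\le\Delta$, and their $\epsilon$-optimal sets are disjoint.

The algorithm sees at most $\mathcal W$ samples. The Kullback–Leibler divergence between the two transcript laws is therefore at most $8\mu\epsilon\mathcal W/\beta_2$. By the Bretagnolle–Huber inequality, the two error probabilities sum to at least $\frac12\exp(-8\mu\epsilon\mathcal W/\beta_2)$. This sum is at most $2p$, so

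$$\mathcal W\ge\frac{\beta_2}{8\mu\epsilon}\log\frac1{4p}.$$

**The dimension term.** Let $\zeta\sim\mathcal N(\vartheta,\frac{\beta_2}dI)$, with $\vartheta$ uniform on $\{\pm\sqrt{32\mu\epsilon/d}\}^d$. The initial gap is $16\epsilon\le\Delta$. Let $\mathbb P_\vartheta$ be the law of the transcript, and let $\vartheta^i$ denote $\vartheta$ with its $i$th sign reversed.

A call at $m$ points reveals exactly $\Pi\zeta$, where $\Pi$ is the orthogonal projector onto their span and $\operatorname{tr}\Pi\le m$. The conditional divergence of this observation between $\vartheta$ and $\vartheta^i$ is $64\mu\epsilon\,\Pi_{ii}/\beta_2$. By the chain rule,

$$\frac1d\sum_{i=1}^d\operatorname{KL}(\mathbb P_\vartheta\,\|\,\mathbb P_{\vartheta^i})\le\frac{64\mu\epsilon\,\mathcal W}{d\,\beta_2}.$$

Suppose that $\mathcal W\le d\beta_2/(512\mu\epsilon)$. The right side is then at most $1/8$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/4$. Hence every estimator of the signs of $\vartheta$ errs on an expected fraction of at least $3/8$ of the coordinates.

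Now estimate these signs by the signs of the algorithm's output. Each wrong sign contributes at least $16\epsilon/d$ to the optimality gap. An $\epsilon$-optimal output therefore has at most $d/16$ wrong signs. The expected fraction of errors is at most $1/16+p\le5/16<3/8$, which is a contradiction. ∎
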